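\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ntr}{\overline{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\qnc}{\mathsf{QNC}^0}
\newcommand{\qac}{\mathsf{QAC}^0}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ev}[1]{\langle #1\rangle}

\title{Agnostic Process Tomography of Shallow Circuits\\ with Arbitrary Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shallow quantum circuits can be learned efficiently when the unknown process is promised to be one. We remove this promise. Given an arbitrary $n$-qubit channel, we learn in time $n^{O_d(\log(1/\epsilon))}$ a channel whose fidelity with it is at least that of the best depth-$d$ circuit, minus $\epsilon$. The competing circuits have arbitrary two-qubit gates and unknown all-to-all connectivity, and the best fidelity may be small. For fixed $d$ and $\epsilon$, we find in polynomial time such a hypothesis that is itself a circuit of depth $O_d(1)$ on $2n$ qubits. We also obtain quasi-polynomial-time agnostic tomography of $\qac$ channels with all $n$ outputs and polylogarithmically many ancillas. Earlier agnostic algorithms for $\qac$ handled at most polylogarithmically many outputs. Our main tool is a list-decoding algorithm that imitates imaginary-time evolution under an unknown parent Hamiltonian, using a known damping and a number of guessed quantum jumps that is independent of $n$. Finally, we show that an average-case distance is necessary: in diamond distance, every constant approximation factor requires exponentially many queries, even for one layer of single-qubit gates.
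\end{abstract}

\section{Introduction}

Shallow circuits are the standard model of what a device with a short coherence time can do, and their learnability is well understood in the realizable setting. Huang et al.~\cite{HLB} learn every constant-depth circuit of two-qubit gates ($\qnc$) in polynomial time, without knowing its layout. Vasconcelos and Huang~\cite{VH} learn $\qac$ unitaries, which may contain CZ gates of any width, in quasi-polynomial time. Both algorithms estimate Heisenberg-evolved single-qubit observables and sew them together. They need the unknown process to be in the class, or very close to it. If a device runs the intended circuit one time in ten and does something else otherwise, its local statistics can describe a different circuit altogether.

Agnostic process tomography was introduced by Wadhwa, Lewis, Kashefi and Doosti~\cite{WLKD} to deal with such devices. For shallow circuits, its known results keep few outputs. The algorithm of~\cite{WLKD} treats $\qac$ channels with one output qubit, and later work allows more ancillas~\cite{DOY,survey} and polylogarithmically many outputs~\cite{DOY} in subexponential time. Dong, Ou and Yao~\cite{DOY} ask whether the restriction on outputs can be removed. When all outputs are kept, one can handle Clifford circuits~\cite{WLKD,CGYZ,DJJMP}. One can also apply the agnostic learners for product states and matrix product states~\cite{BBK,BHN} to the Choi state. This covers product circuits and circuits on a known line, and it returns a state rather than a channel. We know of no earlier efficient algorithm even for one layer of two-qubit gates on an unknown pairing of the qubits. This leaves the following question.
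\begin{center}
\emph{Can we efficiently model an arbitrary quantum process\\ as well as the best shallow circuit does?}
\end{center}
We show that we can. The only structure we use is that light cones are small and have short descriptions.

\subsection{Agnostic Process Tomography}

Let $v(\Phi)$ be the normalized Choi state of an $n$-qubit channel $\Phi$. As in~\cite{WLKD}, set
\[
d_F(\Phi,\Psi)=\tfrac1{\sqrt2}\|v(\Phi)-v(\Psi)\|_F .
\]
We consider two guarantees for a hypothesis $\Psi$ and a concept class $\mathcal C$:
\begin{align}
d_F(\Phi,\Psi)&\le \inf_{\mathcal E\in\mathcal C}d_F(\Phi,\mathcal E)+\epsilon, \label{eq:dF}\\
\tr\big(v(\Phi)v(\Psi)\big)&\ge \sup_{\mathcal E\in\mathcal C}\tr\big(v(\Phi)v(\mathcal E)\big)-\epsilon. \label{eq:fid}
\end{align}
The first is $1$-agnostic learning in the sense of~\cite{WLKD}. For a class of unitaries, the second is the stronger one. It implies that the fidelity of the Choi states is at least the optimum minus $\epsilon$, and since $\tr v(\Psi)^2\le1$, it implies~\eqref{eq:dF} with error $\sqrt\epsilon$.

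Our algorithms use only copies of $v(\Phi)$, each costing one query. They are improper, but the hypothesis is always a quantum channel, given by an explicit circuit. Throughout, $n\ge2$, $\epsilon\le1/2$, and algorithms succeed with probability at least $0.9$.

\subsection{Our Results}

Theorem~\ref{thm:main} gives agnostic tomography for every class of unitaries with small light cones. Its main consequences are collected in Table~\ref{tab}, together with our two other theorems.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Concept class (layout unknown) & Error & Hypothesis & Queries and time\\
\hline
Depth-$d$ $\qnc$ (Cor.~\ref{cor:qnc}) & \eqref{eq:fid} & channel & $n^{O_d(\log(1/\epsilon))}$\\
Depth-$d$ $\qnc$ (Thm.~\ref{thm:shallow}) & \eqref{eq:fid} & depth $O_d(1)$ & $n^{O_{d,\epsilon}(1)}$\\
Depth $O(\log\log n)$ (Cor.~\ref{cor:qnc}) & \eqref{eq:fid} & channel & $n^{\mathrm{polylog}(n)\log(1/\epsilon)}$\\
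$n$-to-$n$ $\qac$, $a$ ancillas (Cor.~\ref{cor:qac}) & \eqref{eq:dF} or \eqref{eq:fid} & channel & $\exp\big((a+\log\frac n\epsilon)^{O(d)}\big)$\\
\hline
Single-qubit gates (Thm.~\ref{thm:diamond}) & diamond, factor $\alpha$ & any & at least $\frac1{17}e^{n/(64\alpha^2)}$\\
\hline
\end{tabular}
\caption{\textbf{Summary of results.} Here $d$ is the depth of the competing circuits.}
\label{tab}
\end{table}

The second row addresses the leading application proposed in~\cite{WLKD}, implementing a complex process on a weak device. From black-box access, a user obtains in polynomial time a constant-depth circuit that performs within $\epsilon$ of every depth-$d$ circuit. As in the realizable algorithm of~\cite{HLB}, the price is twice the qubits and a larger constant depth.

The last row concerns two further questions of~\cite{WLKD}: whether agnostic tomography is possible in diamond distance, and whether it can be harder than realizable tomography. Shallow circuits are learnable in diamond distance in the realizable setting~\cite{HLB}. Agnostically, polynomially many queries cannot achieve a factor $o(\sqrt{n/\log n})$.

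\subsection{Proof Ideas}

\paragraph{List decoding.} The Choi state $\psi$ of the best circuit $U$ is the ground state of a Hamiltonian $H=\sum_ih_i$ of commuting local projectors. Applying $e^{-\beta H}$ to $v(\Phi)$ would isolate $\psi$, but $H$ is unknown. We instead fit projectors $\hat h_i$ to the current state and use the parallelogram law
\begin{equation}\label{eq:par}
(2\hat h_i-h_i)^2-2\hat h_i=2(h_i-\hat h_i)^2-h_i .
\end{equation}
Read as a statement about quantum trajectories, it says that the known damping $2\hat h_i$, together with jumps $2\hat h_i-h_i$, reweights states as the unknown damping $h_i$ does. The correction $(h_i-\hat h_i)^2$ acts only on the reference register, where $\psi$ is known to be maximally mixed, so a second known damping can control it. Only the jumps must be guessed. We show that some trajectory with $O_d(\log(1/\epsilon))$ jumps reaches a fit whose squared error, summed over all $n$ sites, is $O_d(\log(1/\epsilon))$.

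The plan of fitting stabilizers and otherwise raising the fidelity by postselection comes from the stabilizer bootstrapping of Chen, Gong, Ye and Zhang~\cite{CGYZ}. Their step postselects on a true stabilizer that the current state violates noticeably. With continuous gates, a state far from $\psi$ may violate every $h_i$ only slightly, and the jumps are what handles this case.

\paragraph{Low-degree correction.} We sew the fit as in~\cite{HLB}. The result may still have small fidelity with $U\otimes U^\dagger$. However, the unitary that corrects it has exponentially decaying Pauli weight, so a convex program finds an equally good correction.

\paragraph{Constant depth.} After guessing a few more sites, the correction is generated by a sparse Hamiltonian with tiny coefficients. We show that it suffices to match the norm of the coefficient vector and a constant-dimensional projection of it. This follows the strategy of Bakshi et al.~\cite{BBK} for product states. Rounding a linear program then finds a sparse vector with the right statistics.

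\subsection{Outlook}

Our bound for $\qnc$ is polynomial for constant $\epsilon$ and quasi-polynomial for inverse-polynomial $\epsilon$. We do not know whether time $\poly(n,1/\epsilon)$ is possible. We also leave open $\qac$ with polynomially many ancillas, and algorithms that use only product inputs and single-qubit measurements.

\section{Preliminaries}

We write $\ntr$ for the normalized trace, $\|B\|_p=(\ntr|B|^p)^{1/p}$ for the normalized Schatten norms, and $\|B\|$ for the operator norm. Also, $\ev B_\varphi=\tr(\varphi B)$ and $\operatorname{Re}B=(B+B^\dagger)/2$. The Pauli expansion is $B=\sum_x\hat B_x\sigma_x$, and $w^{>r}(B)=\sum_{|x|>r}|\hat B_x|^2$. A \emph{reflection} is a Hermitian unitary. The \emph{load} of a family of sets is the largest number of them containing one qubit, and the load of a family of local operators is that of their supports. Gates in one \emph{layer} have disjoint supports. Known gates are compiled to precision far below the inverse running time, and we ignore this error.

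\subsection{Light cones}

\begin{definition}
An $n$-qubit unitary $U$ has \emph{light cones of size $k$} if there are sets $S_1,\dots,S_n\subseteq[n]$, of size at most $k$ and load at most $k$, such that $U^\dagger BU$ is supported on $S_j$ for every operator $B$ on qubit $j$.
\end{definition}

If $B$ acts on qubit $l$, then $UBU^\dagger$ is supported on $\{j:l\in S_j\}$, because it commutes with all operators on the other qubits.

\subsection{Choi state and parent Hamiltonian}

Let $A$ be the output register and $R$ the reference, and let $\ket\psi=(U\otimes I)\ket{\Phi^+}=(I\otimes U^T)\ket{\Phi^+}$. For each of the $m=2n$ indices $i=(j,P)$ with $P\in\{X,Z\}$, define
\[
Q_i=(U^\dagger P_jU)^T,\qquad h_i=\tfrac12\big(I-P_{A_j}\otimes Q_i\big),\qquad H=\sum_ih_i ,
\]
where $Q_i$ acts on the qubits $S_j$ of $R$. Conjugation by $I\otimes\bar U$ maps $P_{A_j}\otimes Q_i$ to $P_{A_j}\otimes P_{R_j}$. Hence the $h_i$ are commuting projectors, and $\psi$ spans their common kernel.

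\begin{definition}
A \emph{dictionary} for a class $\mathcal U$ of such unitaries is an explicit list of reflections on at most $k$ qubits each. For every $U\in\mathcal U$ and $i=(j,P)$, it must contain some $Q_i'$ supported in $S_j$ with $\|Q_i'-Q_i\|\le1/(2m)$.
\end{definition}

A net of all $k$-qubit reflections on all supports is always a dictionary, of size $n^{O(4^k)}$.

\begin{definition}
A \emph{fit} is a family of $m$ reflections $\hat Q_i$, each on at most $k$ qubits of $R$. Its \emph{error} is $D=\frac14\sum_i\|\hat Q_i-Q_i\|_2^2$. We put $\hat h_i=\frac12(I-P_{A_j}\otimes\hat Q_i)$ and $\hat H=\sum_i\hat h_i$.
\end{definition}

Let $G=\sum_i(h_i-\hat h_i)^2=\frac14\sum_i(\hat Q_i-Q_i)^2$. This operator acts only on $R$, where $\psi$ is maximally mixed. Since $h_i\ket\psi=0$,
\begin{equation}\label{eq:D}
\ev{\hat H}_\psi=\ev G_\psi=\ntr G=D .
\end{equation}

\section{Useful Lemmas}

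Because the layout is unknown, we must choose supports while keeping their load small. We use the iterative rounding method of~\cite{BF,LRS}.

\begin{lemma}[Rounding]\label{lem:round}
Suppose each of finitely many items must choose one option, and each option has a cost and a set of at most $\kappa$ qubits. Suppose also that $q\ge0$ given linear functions of the indicator variables must lie in given intervals. If some choice meets these constraints with load at most $\ell$ and cost $c$, then in polynomial time one can find a fractional choice that meets them, has load at most $\ell+4\kappa$ and cost at most $c$, and has at most $4q$ non-integral variables.
\end{lemma}
\begin{proof}
Take an optimal vertex of the linear relaxation and permanently fix its integral variables. Suppose $f>4q$ variables remain. They are determined by $f$ independent tight constraints. At most $f/2$ of these belong to items, since an item with one fractional variable has at least two. At most $q$ are interval constraints. So at least $f/4$ are load constraints, and one of those involves at most $4\kappa$ remaining variables. Delete it and repeat. The cost never increases, and a deleted constraint is exceeded by at most $4\kappa$.
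\end{proof}

The next lemma compares a sum of local terms with its value in $\psi$. It also allows conjugation by $e^{-\gamma H/2}$, which our potential function requires.

\begin{lemma}[Local estimates]\label{lem:local}
Let $\{B_\alpha\}$ be Hermitian operators of norm at most $1$, each on at most $3k$ qubits of $AR$, with load at most $16k$. Put $\Sigma=\sum_\alpha B_\alpha^2$. Let $0<\eta\le1/10$, $0\le\gamma\le\eta/(6k^2)$ and $b=288k^2/\eta$, and write $\tilde B=e^{-\gamma H/2}Be^{\gamma H/2}$. Then
\begin{align}
\ev\Sigma_\psi&\preceq2\Sigma+256k^2H,\label{eq:la}\\
\textstyle\sum_\alpha\tilde B_\alpha^\dagger\tilde B_\alpha&\succeq(1-3\eta)\ev\Sigma_\psi-bH,\label{eq:lb}\\
\operatorname{Re}\tilde\Sigma&\preceq(1+4\eta)\ev\Sigma_\psi+bH.\label{eq:lc}
\end{align}
\end{lemma}
\begin{proof}
Let $J_\alpha$ be the set of $j$ such that the support of $B_\alpha$ meets $A_j$ or $R_{S_j}$. Then $|J_\alpha|\le3k^2$, and each $j$ lies in at most $16k(k+1)\le32k^2$ of these sets. Let $\Pi_\alpha$ be the product of the $I-h_{j,P}$ with $j\in J_\alpha$. Then
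\begin{equation}\label{eq:exc}
\textstyle\sum_\alpha(I-\Pi_\alpha)\preceq32k^2H .
\end{equation}
Fix $\alpha$ and drop the subscript. After conjugation by $I\otimes\bar U$, the operator $B$ acts on the pairs $A_jR_j$ with $j\in J$, and $\Pi$ projects these pairs onto a pure state. Therefore $\Pi B^2\Pi=p\Pi$, where $p=\ev{B^2}_\psi\le1$.

Let $u$ be a unit vector and $y=\|(I-\Pi)u\|$. Then $\sqrt p\,(1-y)\le\|B\Pi u\|\le\sqrt p$. This gives $\sqrt p\le\|Bu\|+2y$, so
\[
p\le2\|Bu\|^2+8y^2 .
\]
In $\tilde B$ we may replace $H$ by the sum $H_J$ of its at most $6k^2$ terms indexed by $J$, since the others commute with $B$ and with $H_J$. We have $e^{\pm\gamma H_J/2}\Pi=\Pi$ and $I\preceq e^{\gamma H_J/2}\preceq1+\eta$. Splitting $u=\Pi u+(I-\Pi)u$ gives
\[
\|\tilde Bu\|\ge(1-\eta)\sqrt p-3y,\qquad \|\tilde Bu\|,\ \|\tilde B^\dagger u\|\le(1+\eta)(\sqrt p+y).
\]
Using $2st\le\eta s^2+t^2/\eta$, we obtain
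\[
\|\tilde Bu\|^2\ge(1-3\eta)p-9y^2/\eta,\qquad |\bra u\tilde B^2\ket u|\le(1+4\eta)p+2y^2/\eta .
\]
Sum the three bounds over $\alpha$ and apply~\eqref{eq:exc}.
\end{proof}

We now turn a fit into a circuit, using the sewing identity of~\cite{HLB}. Take an $n$-qubit \emph{system} register and an $n$-qubit \emph{helper} register, and let $W=\mathrm{SWAP}\cdot(U\otimes U^\dagger)$. This unitary applies $U$ to the system and moves the result to the helper.

\begin{lemma}[Sewing]\label{lem:sew}
From a fit of load at most $8k$, one can construct a circuit $\hat W$ with $O(k^2)$ layers of $(2k+1)$-qubit gates that has the following property. The unitary $L=W^\dagger\hat W$ is a circuit with $\poly(k)$ layers and gates $u_1,\dots,u_n$ on $\poly(k)$ qubits each, where
\[
\|u_j-I\|\le2\|\hat Q_{j,X}-Q_{j,X}\|+\|\hat Q_{j,Z}-Q_{j,Z}\| .
\]
The same bound holds for $\|\cdot\|_2$, so $\sum_j\|u_j-I\|_2^2\le20D$.
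\end{lemma}
\begin{proof}
The gates $W_j=U^\dagger\,\mathrm{SWAP}_j\,U$ commute and have product $W$. Writing the swap as three CNOTs shows that $W_j$ applies $Q_{j,X}^T$, $Q_{j,Z}^T$, $Q_{j,X}^T$, controlled on helper qubit $j$ in the $Z$, $X$, $Z$ bases respectively. Define $\hat W_j$ by substituting $\hat Q$ for $Q$. Greedy coloring arranges these gates in $O(k^2)$ layers, which form $\hat W$.

Fix an order of the gates consistent with the layers, and let $W_{<j}$ be the product of the $W_l$ preceding $j$. Telescoping shows that $L$ is the ordered product of
\[
u_j=W_{<j}^\dagger\,W_j^\dagger\hat W_j\,W_{<j},
\]
and these satisfy the stated bounds. Let $I_j$ be the set of $l$ such that $S_l$ meets $S_j$ or the support of $\hat Q_{j,X}$ or $\hat Q_{j,Z}$. Since $W_{<j}$ is a product of swaps conjugated by $U$, the gate $u_j$ is supported on the helper qubits $I_j$ and the system qubits $\bigcup_{l\in I_j}S_l$. These sets have size and load $O(k^3)$, and they do not depend on the order. Split each layer of $\hat W$ into $O(k^6)$ classes within which the sets are disjoint, and order the layer class by class.
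\end{proof}

Markov's inequality would show that $L$ has weight at most $\lambda$ above degree $\poly(k)D/\lambda$. We need an exponential tail, at a scale polynomial in the number of layers.

\begin{lemma}[Pauli concentration]\label{lem:conc}
Let $L$ consist of $\chi$ layers of gates on at most $\kappa$ qubits, with $\sum_u\|u-I\|_2^2\le D'$. Then $w^{>r}(L)\le\exp\big(D'-r/(40\kappa\chi)^2\big)$.
\end{lemma}
\begin{proof}
Put $\theta=1/(40\kappa\chi)$. Let $\mathcal Z(B)=ZBZ^{-1}$ with $Z=\bigotimes_le^{\theta P_l}$, where the $P_l$ are independent uniformly random signed non-identity Paulis. The map $\mathcal Z$ is self-adjoint for the Hilbert--Schmidt inner product, and $\mathbb E\,\mathcal Z^2(\sigma_x)=\big(\frac{1+2\cosh4\theta}3\big)^{|x|}\sigma_x$. Hence
\[
\mathbb E\|\mathcal Z(L)\|_2^2\ge\sum_xe^{\theta^2|x|}|\hat L_x|^2 ,
\]
and it suffices to prove $\|\mathcal Z(L)\|_2^2\le e^{D'}$ for every $Z$.

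For a gate $u$, put $p=\|u-I\|_2^2$ and $B=\mathcal Z(u)-u=\mathcal Z(u-I)-(u-I)$. Let $\vartheta=e^{2\theta\kappa}-1\le1/(10\chi)$. Then $\tr B=0$, $\|B\|\le2\vartheta$ and $\|B\|_2\le\vartheta\sqrt p$. Write $(u+B)^\dagger(u+B)=I+E$. We have $\|E\|\le5\vartheta$, $\|E\|_2\le3\vartheta\sqrt p$ and
\[
\ntr E=2\operatorname{Re}\ntr\big((u-I)^\dagger B\big)+\|B\|_2^2\le3\vartheta p .
\]
Since $(1+t)^\chi\le1+\chi t+\chi^2t^2$ for $|t|\le1/\chi$, it follows that $\|\mathcal Z(u)\|_{2\chi}^{2\chi}\le1+p$. The map $\mathcal Z$ is multiplicative and preserves supports, and normalized Schatten norms multiply under tensor products. H\"older's inequality over the $\chi$ layers now gives $\|\mathcal Z(L)\|_2^2\le\prod_u\|\mathcal Z(u)\|_{2\chi}^2\le e^{D'}$.
\end{proof}

\section{List Decoding}

In this section we find a fit whose error is independent of $n$.

\begin{theorem}[List decoding]\label{thm:list}
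Let $\mathcal U$ have light cones of size $k$ and a dictionary of size $M$, and let $0<\tau\le1/2$. Given copies of a state $\rho$ on $AR$, Algorithm~\ref{alg} runs in time $(nM)^{O(k^2\log(1/\tau))}$ and outputs a list of fits of load at most $6k$. With probability at least $0.99$, for every $U\in\mathcal U$ with $\bra\psi\rho\ket\psi\ge\tau$, some fit in the list has error $D=O(k^{10}\log(1/\tau))$.
\end{theorem}

The parameters are
\begin{gather*}
\eta=\frac1{10^4k^2},\qquad b=\frac{288k^2}\eta,\qquad\beta=\frac\eta{240k^2b},\qquad T=m^2,\qquad\xi=\frac\beta T,\\
s=\Big\lceil\frac{2\ln(1/\tau)}\eta\Big\rceil,\qquad w_{\min}=\tau e^{-6s}(\xi/m)^s .
\end{gather*}
The algorithm explores a tree. Each node holds a known operator $\Gamma$, with $\Gamma=I$ at the root. Its \emph{weight} is $w=\tr(\Gamma\rho\Gamma^\dagger)$ and its \emph{state} is $\varphi=\Gamma\rho\Gamma^\dagger/w$.

\begin{algorithm}[h]
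\caption{List decoding: run at every node of depth less than $T$ with at most $s$ jumps}\label{alg}
\begin{algorithmic}[1]
\State Prepare $\varphi$ by postselection and estimate its marginals on at most $2k+1$ qubits, to trace-norm error $1/(2m)$. Make enough attempts for $w\ge w_{\min}$, and abandon the node if too few succeed.
\State Find a fit of load at most $6k$ for which $\ev{\hat H}_\varphi$ is at most $1$ above the minimum over fits of load at most $2k$. Add it to the list.
\State Find projectors $C_1,\dots,C_m$, each on at most $2k$ qubits of $R$ and with load at most $16k$, such that $C=\sum_iC_i$ satisfies
\[
\ev C_\varphi-(1+5\eta)\ntr C+1\ \ge\ \ev{G'}_\varphi-(1+5\eta)\ntr G'
\]
for all $G'=\sum_{i=1}^mG_i'$ with $0\preceq G_i'\preceq I$ on at most $2k$ qubits of $R$ and load at most $8k$.
\State Put $\Lambda=\hat H+2C$. Create the \emph{damping child} $K_0\Gamma$, where $K_0=I-\xi\Lambda$.
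\State For each $i=(j,P)$ and each $Q'$ in the dictionary, create the \emph{jump child} $\sqrt\xi\,(2\hat h_i-h')\Gamma$, where $h'=\frac12(I-P_{A_j}\otimes Q')$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
We first check the running time. In Steps 2 and 3, the best operator on a given support is the sign, or the positive spectral projector, of a matrix computed from an estimated marginal. Lemma~\ref{lem:round} with $q=0$ selects the supports, and the estimation errors cost at most $1$ in total. The operator $K_0$ is a convex combination of $I$ and the reflections $I-2\hat h_i$ and $I-2C_i$. Each jump operator is a contraction on at most $2k+1$ qubits. So all of them can be block-encoded without rescaling, and postselection prepares $\varphi$ with probability $w$. There are at most $T(TmM+1)^s$ processed nodes, each costing $n^{O(k)}/w_{\min}$ times the logarithm of the tree size. We condition on accurate estimates at all processed nodes of weight at least $w_{\min}$.

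Fix $U$ with $\bra\psi\rho\ket\psi\ge\tau$. We exhibit a path to a good fit. Let $\gamma_t=40b\xi(T-t)$, so that $0\le\gamma_t\le\eta/(6k^2)$. For a node at depth $t$ reached by $c$ jumps, define
\[
z=\tr\big(e^{-\gamma_tH}\,\Gamma\rho\Gamma^\dagger\big),\qquad \mathrm{pot}=\ln(z/w)-c\ln(1+\eta).
\]
Since $\ket\psi\bra\psi\preceq e^{-\gamma H}\preceq I$, the potential is at least $\ln\tau$ at the root and at most $-c\ln(1+\eta)\le0$ everywhere.

Consider a node with accurate estimates. For each $i$, take the jump child that uses the dictionary element $Q_i'$ approximating $Q_i$. Write $N_i=2\hat h_i-h_i'$ and $N=\sum_iN_i^2$. Let $z_i,w_i$ be the values at this child, and let $z_0,w_0$ be those at the damping child. Define two rates,
\[
r=(1-3\eta)\ev N_\psi-2(1+4\eta)\ev\Lambda_\psi,\qquad r'=(1+\eta)\ev N_\varphi-2\ev\Lambda_\varphi+1 .
\]
Both have absolute value at most $9m$. We use two claims, proved below.

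\begin{claim}\label{cl:rates}
We have $z_0\ge(1-3\xi\ev\Lambda_\psi)z$, and
\[
z_0+\sum_iz_i\ge(1+\xi r)z,\qquad w_0+(1+\eta)\sum_iw_i\le(1+\xi r')w .
\]
\end{claim}

\begin{claim}\label{cl:gain}
$r-r'\ge2\eta\ev\Lambda_\psi-9$.
\end{claim}

Let $D_*=10/\eta+2\ln(1/\tau)/(\beta\eta)=O(k^{10}\log(1/\tau))$, and suppose the fit at this node has $D>D_*$. By~\eqref{eq:D}, $\ev\Lambda_\psi\ge D$, so Claim~\ref{cl:gain} gives $r-1-r'\ge\eta\ev\Lambda_\psi$.

Discard the jump children with $z_i<\xi z/m$. The values of $z$ at the remaining children sum to at least $(1+\xi(r-1))z$. A ratio of sums is at most the largest ratio of corresponding terms. Hence some remaining child increases the potential by at least
\[
\ln\frac{1+\xi(r-1)}{1+\xi r'}\ \ge\ \frac{\xi(r-1-r')}2\ \ge\ \frac{\xi\eta}2\ev\Lambda_\psi .
\]
Starting at the root, move to such a child for as long as $D>D_*$. The bounds on the potential show that every initial part of this path satisfies
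\begin{equation}\label{eq:budget}
\frac\eta2\sum_t\xi\ev{\Lambda_t}_\psi+c\ln(1+\eta)\le\ln(1/\tau).
\end{equation}
In particular, $c\le s$ and $\sum_t\xi\ev{\Lambda_t}_\psi\le s$. A damping step multiplies $z$ by at least $e^{-6\xi\ev{\Lambda_t}_\psi}$, and a jump multiplies it by at least $\xi/m$. Thus $w\ge z\ge w_{\min}$ along the path, so each of its nodes of depth less than $T$ is processed with accurate estimates. If the path made $T$ steps, the left side of~\eqref{eq:budget} would be at least $\eta\beta D_*/2>\ln(1/\tau)$. It therefore stops earlier, at a fit with $D\le D_*$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:rates}]
The bound on the weights follows from $K_0^2\preceq I-2\xi\Lambda+9m^2\xi^2$ and $9m^2\xi\le1$.

Apply Lemma~\ref{lem:local} with $\gamma=\gamma_{t+1}$, using~\eqref{eq:lc} for the families $\{\hat h_i\}$ and $\{C_i\}$ and~\eqref{eq:lb} for $\{N_i/2\}$. This gives
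\begin{align*}
\tilde K_0^\dagger\tilde K_0\succeq I-2\xi\operatorname{Re}\tilde\Lambda&\succeq1-2\xi(1+4\eta)\ev\Lambda_\psi-6b\xi H,\\
\xi\textstyle\sum_i\tilde N_i^\dagger\tilde N_i&\succeq\xi(1-3\eta)\ev N_\psi-4b\xi H .
\end{align*}
Since $20b\xi\|H\|\le1/2$, every scalar $x\ge1/2$ satisfies $x-10b\xi H\succeq xe^{-40b\xi H}$. Apply this to the first line and to the sum of both lines. Multiplying on both sides by $e^{-\gamma_{t+1}H/2}$ yields
\begin{align*}
K_0e^{-\gamma_{t+1}H}K_0&\succeq(1-3\xi\ev\Lambda_\psi)e^{-\gamma_tH},\\
K_0e^{-\gamma_{t+1}H}K_0+\xi\textstyle\sum_iN_ie^{-\gamma_{t+1}H}N_i&\succeq(1+\xi r)e^{-\gamma_tH}.
\end{align*}
Take the trace against $\Gamma\rho\Gamma^\dagger$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:gain}]
Write $E=\ev H_\varphi$. The true family $(Q_i)$ is a fit of load at most $2k$, so Step 2 gives $\ev{\hat H}_\varphi\le E+1$. By~\eqref{eq:D} and~\eqref{eq:la}, $D\le258k^2E+2$. With our choice of $\eta$, this implies
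\begin{equation}\label{eq:ED}
(1-\eta)E\ge38\eta(D-2).
\end{equation}
By~\eqref{eq:par} and $\|h_i'-h_i\|\le1/(4m)$,
\[
\|N-(2\hat H+2G-H)\|\le1 .
\]
Evaluating in $\psi$ and in $\varphi$, we obtain
\begin{align*}
r&\ge(2-20\eta)D-4(1+4\eta)\ev C_\psi-1,\\
r'&\le-(1-\eta)E+2(1+\eta)\ev G_\varphi-4\ev C_\varphi+3 .
\end{align*}
Let $g=\ev C_\varphi-(1+5\eta)\ev C_\psi+1$, and recall that $\ev C_\psi=\ntr C$. Both $G'=0$ and $G'=G$ are allowed in Step 3. Hence $g\ge0$ and $\ev G_\varphi\le(1+5\eta)D+g$, so $2(1+\eta)\ev G_\varphi\le(2+13\eta)D+4g$. Substituting,
\[
r-r'\ge(1-\eta)E-33\eta D+4\eta\ev C_\psi-8 .
\]
The claim follows from~\eqref{eq:ED} and $\ev\Lambda_\psi=D+2\ev C_\psi$.
\end{proof}

\section{Agnostic Process Tomography}

\subsection{Bounded light cones}

For a unitary $U$ on $n'=n+a$ qubits, let $\Phi_U$ be the $n$-qubit channel that appends $\ket{0^a}$, applies $U$, and discards the last $a$ qubits.

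\begin{theorem}[Agnostic tomography for bounded light cones]\label{thm:main}
Let $\mathcal U$ be a class of $n'$-qubit unitaries with light cones of size $k$ and a dictionary of size $M$, and let $\mathcal C=\{\Phi_U:U\in\mathcal U\}$. For each of the guarantees~\eqref{eq:dF} and~\eqref{eq:fid}, there is an algorithm that, given an arbitrary $n$-qubit channel $\Phi$, outputs a circuit for a channel $\Psi$ satisfying it. The number of queries and the time are
\[
(n'M)^{\poly(k)\,(a+\log(1/\epsilon))}.
\]
\end{theorem}

We use singular value transformation~\cite{GSLW} in the following form. Given a block-encoding of a contraction and $x,\lambda\in(0,1/2]$, one can block-encode, with $O(\log(1/\lambda)/x)$ uses of it and its inverse, the operator in which each singular value $y$ is replaced by $f(y)$. Here $f$ is real, $|f|\le1$, and $f(y)\ge1-\lambda$ for $y\ge x$.

\begin{proof}
Let $\rho=v(\Phi)$ and $\ell(\omega)=\frac\mu2\tr\omega^2-\tr(\rho\omega)$, with $\mu\in\{0,1\}$. It suffices to achieve $\ell(v(\Psi))\le\ell_*+\epsilon$, where $\ell_*=\ell(v(\Phi_U))$ for an arbitrary fixed $U\in\mathcal U$. The case $\mu=0$ gives~\eqref{eq:fid}. For $\mu=1$ we have $d_F(\Phi,\Psi)^2=\frac12\tr\rho^2+\ell(v(\Psi))$, so accuracy $\epsilon^2$ gives~\eqref{eq:dF}. Swap tests estimate $\ell$, so we only need a list containing a channel of loss at most $\ell_*+\epsilon/2$.

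The completely depolarizing channel has loss at most $0$. We include it in the list, and may then assume $\tr(\rho\,v(\Phi_U))\ge\epsilon/2$. Tracing the ancillas and their references out of $\psi$ leaves an operator that dominates $2^{-a}v(\Phi_U)$. Hence $\rho\otimes I/4^a$ has fidelity at least $\tau=8^{-a}\epsilon/2$ with $\psi$. Apply Theorem~\ref{thm:list} to this state, and process every fit as follows. We analyze a good one.

\emph{Reduction to low degree.} Let $\lambda=(c\,\epsilon/8^a)^4$ for a small constant $c$. Construct $\hat W$ by Lemma~\ref{lem:sew}, so that $W=\hat WL^\dagger$. By Lemma~\ref{lem:conc}, the truncation $K_*$ of $L^\dagger$ to some degree $r=\poly(k)(a+\log(1/\epsilon))$ satisfies $\|K_*-L^\dagger\|_2\le\lambda$. There are $B=n'^{O(r)}$ Pauli strings of degree at most $r$.

Let $\ket\Omega$ be the state in which the first $n$ system qubits are maximally entangled with a reference $R$, the other $a$ are in $\ket0$, and the helper is maximally entangled with a register $R'$. Let $K$ be a linear map on system and helper that may also create an extra register. Define $\omega(K)$ as the marginal of $\hat WK\ket\Omega$ on the first $n$ helper qubits and $R$. If $K$ is an isometry, then $\omega(K)$ is the Choi state of a channel, and $\omega(L^\dagger)=v(\Phi_U)$. Since $\|K\ket\Omega\|^2\le2^a\|K\|_2^2$,
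\begin{equation}\label{eq:lip}
|\ell(\omega(K))-\ell(\omega(K'))|\le4^{a+1}\|K-K'\|_2\qquad\text{if }\|K\|_2,\|K'\|_2\le1 .
\end{equation}

\emph{The convex program.} For a $B\times B$ matrix $X\succeq0$ with $\tr X\le1$, put $K_X=\sum_{|x|\le r}\sigma_x\otimes\sqrt X\ket x$. Then $\|K_X\|_2^2=\tr X$, and both $\omega(K_X)$ and $K_X^\dagger K_X=\sum_{x,y}X_{xy}\sigma_x\sigma_y$ are linear in $X$. We minimize the convex function
\[
\ell(\omega(K_X))+\frac{\phi(X)}{\sqrt\lambda},\qquad\phi(X)=\ntr\sqrt{(K_X^\dagger K_X-I)^2+\lambda^2}.
\]
The first term is a polynomial of degree at most two in $X$. Its coefficients are estimated by Hadamard tests, which control only Pauli strings and swaps. The value $\phi(X)$ is estimated by phase estimation for $K_X^\dagger K_X$ on the maximally mixed state. Accuracy $\delta$ costs time $\poly(B/\delta)$ in both cases. The objective is defined for all Hermitian $X$, and its gradient is $\poly(B/\lambda)$-Lipschitz. So finite differences give accurate gradients, and projected gradient descent minimizes it to within $\sqrt\lambda$ in time $\poly(B/\lambda)$.

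The operator $K_*$ corresponds to a feasible $X$ of rank one. It has $\|K_*^\dagger K_*-I\|_1\le2\lambda$ and hence $\phi\le3\lambda$. By~\eqref{eq:lip}, its objective value is at most $\ell_*+4\sqrt\lambda$. Since $\ell\ge-2^a$ on the feasible set and $\ell_*\le1/2$, our solution satisfies
\[
\ell(\omega(K_X))\le\ell_*+5\sqrt\lambda,\qquad\phi(X)\le2^{a+1}\sqrt\lambda .
\]

\emph{Rounding to a channel.} A linear combination of its $B$ terms block-encodes $K_X/B$. Apply singular value transformation with $x=1/(2B)$. Let $K'$ be the isometry implemented by the resulting circuit, with all ancillas kept, and pad $K_X$ with zero ancillas. Then $\|K'-K_X\|_2^2$ is the average of $1+y^2-2yf(y/B)$ over the singular values $y$ of $K_X$. This expression is at most $(y-1)^2+2\lambda y$ for $y\ge1/2$, and at most $9(y-1)^2$ otherwise. As $(y-1)^2\le|y^2-1|$, we get $\|K'-K_X\|_2^2\le9\phi(X)+2\lambda$. By~\eqref{eq:lip}, the channel with Choi state $\omega(K')$ has loss at most $\ell_*+O(8^a\lambda^{1/4})\le\ell_*+\epsilon/2$.
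\end{proof}

\subsection{QNC0 circuits and $n$-to-$n$ QAC0 channels}

\begin{corollary}\label{cor:qnc}
For depth-$d$ circuits of arbitrary two-qubit gates on $n$ qubits, with arbitrary connectivity, guarantee~\eqref{eq:fid} is achievable in time $n^{2^{O(d)}\log(1/\epsilon)}$. If the circuits may use any number of ancillas that are returned to $\ket0$, it is achievable in time $n^{O_d(\log(1/\epsilon))}$.
\end{corollary}
\begin{proof}
In both cases the implemented unitary has light cones of size $k\le2^d$, and we apply Theorem~\ref{thm:main} with $a=0$. With ancillas, use the dictionary of size $n^{O(4^k)}$. Without them, $Q_i$ is determined by at most $kd$ gates. Enumerating their positions, and each gate to precision $1/(4mkd)$, gives a dictionary of size $(nd)^{O(kd)}$.
\end{proof}

A $\qac$ circuit of depth $d$ has $d$ layers of CZ gates of any width, with arbitrary single-qubit gates before, between and after them.

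\begin{corollary}\label{cor:qac}
Fix $d\ge1$, and let $\mathcal C$ consist of the channels $\Phi_U$ for all depth-$d$ $\qac$ circuits $U$ on $n+a$ qubits. Each of~\eqref{eq:dF} and~\eqref{eq:fid} is achievable in time $\exp\big((a+\log(n/\epsilon))^{O(d)}\big)$.
\end{corollary}
\begin{proof}
As in~\cite{NPVY,VH}, delete all CZ gates of width greater than $w$. This changes $U$ by at most $dn'2^{1-w/2}$ in $\|\cdot\|_2$, and it changes $v(\Phi_U)$ by at most $2^{1+a/2}$ times as much in trace norm. For a suitable $w=O(a+\log(n/\epsilon))$, the change is at most $\epsilon/2$, so it suffices to compete with the remaining circuits. They have light cones of size $k\le w^d$. Enumerating the CZ gates in a light cone, together with a net of its $O(kd)$ single-qubit gates, gives a dictionary of size $n'^{O(kd)}$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Constant-depth hypotheses}

\begin{theorem}[Constant-depth hypothesis]\label{thm:shallow}
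Fix $k$ and $\epsilon$, and let $\mathcal C$ be the class of all $n$-qubit unitaries with light cones of size $k$. There is a polynomial-time algorithm that, given an arbitrary channel $\Phi$, outputs a channel satisfying~\eqref{eq:fid} of the following form. It appends $n$ maximally mixed qubits, applies a circuit of two-qubit gates whose depth depends only on $k$, and discards $n$ qubits.
\end{theorem}

In this subsection, $\zeta>0$ is a small constant that is chosen last. Implicit constants may depend on $k$ and $\epsilon$, but never on $n$ or $\zeta$. We write $V\approx V'$ if $\|V-V'\|_2=O(\zeta)$ after adjusting a global phase.

Let $\kappa$ be the gate size of $L$ in Lemma~\ref{lem:sew}. Consider real vectors $c$ indexed by the Pauli strings on $2n$ qubits with $1\le|x|\le\kappa$, and let $|c|$ be the Euclidean norm. Call $c$ \emph{diffuse} if $|c|=O(1)$, all entries are $O(\zeta)$, and the strings with $c_x\ne0$ have load $\Delta=O_k(1)$. Put $H_c=\sum_xc_x\sigma_x$, and let $V_c$ be the product of the gates $e^{ic_x\sigma_x}$, arranged in $O_k(1)$ layers. Finally, define
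\[
P_t(c)=\sum_{\mathcal X}\prod_{x\in\mathcal X}c_x\sigma_x ,
\]
where $\mathcal X$ ranges over sets of $t$ strings with pairwise disjoint supports.

\begin{lemma}\label{lem:diffuse}
(i) Consider a circuit with $O(1)$ layers of gates $e^{iH_\alpha}$ on $O(1)$ qubits. If $\tr H_\alpha=0$, $\|H_\alpha\|=O(\zeta)$ and $\sum_\alpha\|H_\alpha\|^2=O(1)$, then the circuit is $\approx e^{i\sum_\alpha H_\alpha}$. In particular, $V_c\approx e^{iH_c}$ for diffuse $c$.

(ii) There are numbers $\nu_r\to0$, independent of $n$ and $\zeta$, such that for diffuse $c$,
\[
\Big\|e^{iH_c}-e^{-|c|^2/2}\sum_{t\le r}i^tP_t(c)\Big\|_2\le\nu_r+O_r(\zeta).
\]
\end{lemma}
\begin{proof}
(i) Let $V(s)$ be the circuit with gates $e^{isH_\alpha}$, for $s\in[0,1]$. Then $V'(s)=i\sum_\alpha H_\alpha(s)V(s)$, where $H_\alpha(s)$ is $H_\alpha$ conjugated by the later gates in its light cone. The differences $H_\alpha(s)-H_\alpha$ are traceless, have norm $O(\zeta\|H_\alpha\|)$, and have supports of size and load $O(1)$. Traceless operators with disjoint supports are orthogonal, so the sum of the differences has $2$-norm $O(\zeta)$. Integrate the derivative of $e^{-is\sum_\alpha H_\alpha}V(s)$.

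(ii) Consider only strings with nonzero coefficients. A given Pauli string arises from at most $\Delta^t$ sets $\mathcal X$, as one sees by repeatedly choosing the member that covers its first uncovered qubit. Hence $\|P_t\|_2^2\le(\Delta|c|^2)^t/t!$. This bound persists if the terms of $P_t$ are multiplied by numbers of modulus at most $1$. We claim that, in $2$-norm and with $P_{-1}=0$,
\begin{equation}\label{eq:herm}
H_cP_t=(t+1)P_{t+1}+|c|^2P_{t-1}+O_t(\zeta).
\end{equation}
Expand the left side over pairs $(y,\mathcal X)$. Pairs in which $y$ is disjoint from all members of $\mathcal X$ give the first term. Pairs with $y\in\mathcal X$ give the terms of $P_{t-1}$, each multiplied by $|c|^2-O_t(\zeta^2)$. In any other pair, $y$ and the members it meets form a cluster of at least two distinct strings. There are two cases.
\begin{itemize}
\item If the product of the cluster is a scalar, the cluster has at least three strings. The absolute coefficients of all such clusters sum to $O(\zeta|c|^2)$. So these pairs give terms of the $P_{t'}$ with $t'<t$, each multiplied by $O(\zeta)$.
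\item Otherwise the cluster meets the support of the resulting string, so each string arises from $O_t(1)$ pairs. The squared coefficients of these pairs sum to $O_t(\zeta^2)$.
\end{itemize}
This proves~\eqref{eq:herm}. Now let $F(s)=e^{-s^2|c|^2/2}\sum_{t\le r}(is)^tP_t$. By~\eqref{eq:herm}, for $s\in[0,1]$,
\[
\|F'(s)-iH_cF(s)\|_2\le|c|^2\|P_r\|_2+(r+1)\|P_{r+1}\|_2+O_r(\zeta).
\]
The first two terms tend to $0$ as $r\to\infty$. Integrate the derivative of $e^{-isH_c}F(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Let $\rho=v(\Phi)$, let $U$ be optimal, and put $\opt=\bra\psi\rho\ket\psi$. We may assume $\opt\ge\epsilon$. We construct polynomially many candidates, one of which has overlap at least $\opt-5\epsilon$ with $\rho$. Selecting by swap tests and rescaling $\epsilon$ then proves the theorem. Every guess below is enumerated.

\emph{A diffuse correction.} Take a good fit from Theorem~\ref{thm:list}. Norms on $2k$ qubits are equivalent, so $\sum_i\|\hat Q_i-Q_i\|^2=O(1)$. Guess the $O(\zeta^{-2})$ indices whose error exceeds $\zeta$. Replace each of these $\hat Q_i$ by a reflection on $S_j$ within $\zeta$ of $Q_i$, guessed from a net. The sum does not increase, and the load stays at most $8k$. Construct $\hat W$ by Lemma~\ref{lem:sew}. Taking logarithms of the gates of $L^\dagger$ and removing their traces, Lemma~\ref{lem:diffuse}(i) gives a diffuse $c^*$ with $L^\dagger\approx e^{iH_{c^*}}$.

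Split $c^*=c^1+c^2+c^3$ according to whether a string acts only on the system, only on the helper, or on both. Put $c^\circ=c^1+c^3$. By Lemma~\ref{lem:diffuse}(i), $e^{iH_c}e^{iH_{c'}}\approx e^{iH_{c+c'}}$ for diffuse $c,c'$. Therefore
\begin{equation}\label{eq:split}
\hat W\approx We^{-iH_{c^1}}e^{-iH_{c^2}}e^{-iH_{c^3}},\qquad\hat WV_{c^\circ}\approx We^{-iH_{c^2}} .
\end{equation}
Our candidates $\Psi_c$ apply $\hat WV_c$ and output the helper. They have the required form.

\emph{An objective of bounded trace.} Use $\ket\Omega$ from the previous proof, with $a=0$. Call the helper together with $R$ the output pair, and the system together with $R'$ the discarded pair. By~\eqref{eq:split}, $\hat WV_{c^\circ}\ket\Omega$ is $O(\zeta)$-close to $\ket\psi\otimes\ket{\psi'}$, where $\psi'$ is the Choi state of $U^\dagger e^{-iH_{c^2}}$.

Let $\omega$ be the marginal of $\hat W\ket\Omega$ on the discarded pair. We can prepare this state. Projecting the output pair onto the Choi state of $Ue^{-iH_{c^1}}$ leaves a vector $u$ with $\ket u\bra u\preceq\omega$. For $t\ge1$, every string in $P_t(c^3)$ acts nontrivially on the system, so it has zero partial trace there. By~\eqref{eq:split} and Lemma~\ref{lem:diffuse}(ii), up to a phase,
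\[
\big\|\ket u-e^{-|c^3|^2/2}\ket{\psi'}\big\|\le\nu_r+O_r(\zeta).
\]
Let $\Theta=I-(I-\omega)^{t_0}$. Then $0\preceq\Theta\preceq I$ and $\tr\Theta\le t_0$. Since $u=\sqrt\omega\,u'$ for some vector $u'$ of norm at most $1$,
\[
\bra u(I-\Theta)\ket u\le\|\omega(I-\omega)^{t_0}\|\le1/t_0 .
\]
As $|c^3|=O(1)$, large constants $t_0,r$ and a small $\zeta$ give $\bra{\psi'}\Theta\ket{\psi'}\ge1-\epsilon$. Thus the function
\[
f(c)=\bra\Omega V_c^\dagger\hat W^\dagger(\rho\otimes\Theta)\hat WV_c\ket\Omega
\]
satisfies $f(c)\le\tr(\rho\,v(\Psi_c))$ for all $c$, and $f(c^\circ)\ge\opt-2\epsilon$.

\emph{Dimension reduction.} Define a real polynomial $p(c)$ by replacing $V_c$ with $\sum_{t\le r}i^tP_t(c)$ in $f$. It has degree at most $2r$. Its coefficient tensors have Frobenius norm $O_{r,t_0}(1)$, for three reasons: the vectors $\hat W\sigma_x\ket\Omega$ are orthonormal, $\|\rho\otimes\Theta\|_F\le t_0$, and a string splits into at most $r$ disjoint strings of degree at most $\kappa$ in $O_r(1)$ ways. Hadamard tests with cyclic shifts on copies of $\rho$ and $\omega$ estimate these tensors to any constant Frobenius error in polynomial time.

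Flatten each estimated tensor along each of its slots, and collect the singular vectors for that slot with singular value at least $\epsilon'$. Let $\Pi$ project onto their span. Its rank $q$ is bounded independently of $n$ and $\zeta$. Replacing $c$ by $\Pi c$ one slot at a time changes $p$ by $O_r(\epsilon')$, provided the estimation error is at most $\epsilon'$. Choose $r$ large, then $\epsilon'$ small, then $\zeta$ small. By Lemma~\ref{lem:diffuse},
\begin{equation}\label{eq:lowdim}
\big|f(c)-e^{-|c|^2}p(\Pi c)\big|\le\epsilon\qquad\text{for all diffuse }c .
\end{equation}

\emph{Finding a sparse vector.} Guess $|c^\circ|^2$ and the $q$ orthonormal coordinates of $\Pi c^\circ$ to within $\zeta$. Apply Lemma~\ref{lem:round} with one item for each string $x$. Its options are the values $c_x=O(\zeta)$ on a sufficiently fine inverse-polynomial grid. A nonzero value uses the support of $x$, and the value zero uses the empty set. The $q+1$ guessed quantities are linear in the indicator variables, and we require them to be within $2\zeta$ of the guesses. Rounding $c^\circ$ toward zero on the grid gives a feasible choice, with no larger load.

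In the resulting solution, set $c_x=0$ for the at most $4(q+1)$ items that remain fractional. This gives a vector $c$ whose load bound exceeds that of $c^\circ$ by at most $4\kappa$, with
\[
|\Pi c-\Pi c^\circ|+\big||c|^2-|c^\circ|^2\big|=O_q(\zeta).
\]
For small $\zeta$ we have $|c|^2\le|c^\circ|^2+1$, so $c$ is diffuse with constants that do not depend on $r$ or $q$. On bounded sets, $p$ has a Lipschitz constant independent of $n$ and $\zeta$. Hence~\eqref{eq:lowdim} gives $f(c)\ge f(c^\circ)-3\epsilon\ge\opt-5\epsilon$.
\end{proof}

\subsection{Diamond distance}

Let $d_\diamond(\Phi,\Psi)=\frac12\|\Phi-\Psi\|_\diamond$. The following construction hides a linear function inside its own approximation error, an idea used classically for approximately modular functions~\cite{CDDK}.

\begin{theorem}[Worst-case lower bound]\label{thm:diamond}
Let $\mathcal C$ contain all tensor products of single-qubit $Z$ rotations, and let $\alpha\ge1$. Suppose that for every unitary channel $\Phi$, an algorithm outputs with probability at least $2/3$ a hypothesis satisfying
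\[
d_\diamond(\Phi,\Psi)\le\alpha\inf_{\mathcal E\in\mathcal C}d_\diamond(\Phi,\mathcal E)+\tfrac14 .
\]
Then it makes at least $\frac1{17}e^{n/(64\alpha^2)}$ queries.
\end{theorem}
\begin{proof}
Index the computational basis by $z\in\{\pm1\}^n$, and put $\theta=\pi/(4n)$ and $t=n/(4\alpha)$. For $s\in\{\pm1\}^n$, let $V_s$ multiply $\ket z$ by $e^{i\theta\,s\cdot z}$ if $|s\cdot z|>t$, and fix $\ket z$ otherwise. It is within $\theta t$ in operator norm of a product of $Z$ rotations. A valid hypothesis is therefore within $\pi/16+1/4<1/2$ of $V_s$. The unitaries $V_s$ and $V_{-s}$ map $\ket s+\ket{-s}$ to orthogonal states, so no hypothesis is valid for both.

Choose $s$ uniformly. If the algorithm is run on the identity, its output is valid for $V_s$ with probability at most $1/2$. For any fixed query state $u$, including a workspace, Hoeffding's inequality gives $\mathbb E_s\|(V_s-I)u\|^2\le8e^{-t^2/(2n)}$. Replace the queries one at a time, as in the hybrid argument of~\cite{BBBV}. Each replacement changes the average success probability by at most $\sqrt8\,e^{-n/(64\alpha^2)}$, and the total change must be at least $1/6$.
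\end{proof}

\end{document}
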